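# No-Regret Top-k Hierarchical Classification for Every k at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well a top-k hierarchical classifier can be learned without a model of the class probabilities. The benchmark is the best ensemble of $k$ out of $N$ base classifiers, each supplying one guess. Finding this ensemble is NP-hard, and efficient learners were known to earn a fraction $1-1/e$ of its gain. We show that on a tree taxonomy no such factor is needed. Our randomized polynomial-time learner sees the $N$ predictions, outputs one ranking, and then sees the correct class. Over a known horizon $T$, and for all $k$ simultaneously, its first $k$ guesses have regret $O(\sqrt{kT\log(eN/k)})$. For $1\le j\le k$, its first $k+j$ guesses have regret $O((k^2/j)\log(eN/k))$, which does not grow with $T$. Neither bound depends on the tree, and their minimum is worst-case optimal up to a constant when $N\ge4k$ and $T\ge 2k\log_4(N/k)$. For every list loss on finitely many classes, including losses on directed acyclic graphs, we also determine the best ratio attainable with $o(N)$ calls to a cost-sensitive classification oracle. For metric losses and at least two cutoffs, this ratio is at most $6e$, and it equals one exactly for ultrametrics.

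## Introduction

A top-k hierarchical classifier offers $k$ guesses and pays for the one that lies closest to the correct class in a taxonomy. Oh (2017) introduced this loss and found its Bayes-optimal rule on trees. Given the class probabilities, his Algorithm K-H produces one ranking whose first $k$ classes are optimal for every $k$. He left two questions open. One is how to learn for this loss directly, without relying on estimated probabilities. The other is what happens when the taxonomy is a directed acyclic graph (DAG).

When no probability model is trusted, a learner needs a benchmark. The usual one for lists is the best *ensemble*: the $k$ base classifiers whose guesses together have the smallest loss (Guzmán-Rivera, Batra, and Kohli 2012; Dey et al. 2012; Ross et al. 2013). Consider the staffing application of Oh (2017). A firm may own many taggers of job descriptions, each reliable on different jobs. Its screens may show three options in one place and seven in another. It would like one ranking that serves every screen as well as the best team of taggers of that size.

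There are two obstacles, even for a flat taxonomy. First, choosing the best ensemble is the maximum coverage problem, which is NP-hard to approximate beyond $1-1/e$ (Feige 1998). Second, the best ensembles are not nested. If three taggers are right on jobs $\{1,2,3\}$, $\{4,5,6\}$ and $\{2,3,4,5\}$, the best single tagger is not in the best pair. Bienkowski et al. (2026) study the cost of nestedness for general submodular gains.

The best efficient guarantees that we know of come from submodular maximization. Streeter and Golovin (2008) earn $1-1/e$ of the benchmark's gain online, and Harvey, Liaw, and Soma (2020) do so with additive error $O(\sqrt{kT\log(N/k)})$. Ross et al. (2013) earn a fraction $1-e^{-m/k}$ with $m$ guesses. These results cover all monotone submodular gains, but on trees they still allow a loss that is linear in $T$. Exponential weights over all ensembles avoids this for a single $k$, at a cost of $\binom Nk$ operations per round.

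Our contribution has three parts.

1. On trees, one polynomial-time ranking has sublinear regret against the best $k$-ensemble for all $k$ at once. One extra guess makes the regret independent of $T$ (Theorem 3).
2. This learner attains the optimal trade-off between list length and regret, for up to $2k$ guesses, $N\ge4k$ and $T\ge2k\log_4(N/k)$ (Theorem 4).
3. For any list loss on finitely many classes, the best ratio of an oracle reduction with $o(N)$ calls is an explicit integrality gap (Theorem 5). Among metrics, only trees of the kind that Oh studied have gap one for two or more cutoffs (Theorem 6).

The learner avoids both obstacles because it never commits to an ensemble. It keeps fractional ensembles and rounds their *predictions*, which lie on a tree. The main new tool is a rounding of fractional lists of different lengths into one ranking, with no loss in their weighted coverage of any node (Theorem 2).

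Several ingredients are known. Improper learning as a way around NP-hardness goes back to Pitt and Valiant (1988). The concave relaxation is that of Ageev and Sviridenko (2004). Si Salem et al. (2024) optimize it online, but round before the reward's structure is seen and lose a constant factor. Our weight update resembles Winnow (Littlestone 1988). We combine objectives by a potential argument in the style of Blackwell (1956), with a fixed-point step suggested by Blum and Mansour (2007). Serving many losses with one predictor is the aim of omniprediction (Gopalan et al. 2022). Extra guesses are known to reduce regret for flat lists (Moran et al. 2023) and for best-of-two probes (Bhaskara et al. 2023).

## Top-k Hierarchical Regret

The classes are the leaves of a rooted tree, and we identify each node $v$ with the set of leaves below it. Let $y_d$ be the ancestor of the correct class $y$ at depth $d$. With costs $1=c_1\ge\dots\ge c_D\ge c_{D+1}=0$, the loss of Oh (2017) for a list $S$ is

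$$\mathrm{err}(S,y)=1-\sum_{d=1}^D(c_d-c_{d+1})\,\mathbb 1\{S\cap y_d\ne\emptyset\}.$$

We allow more general weights. In round $t$, each node has a weight $w_t(v)\ge0$ with $\sum_v w_t(v)\le1$, and the *gain* of $S$ is

$$G_t(S)=\sum_v w_t(v)\,\mathbb 1\{S\cap v\neq\emptyset\}.$$

Fix $T$ and $K\le N$. At the start of round $t$, an adversary who knows the past fixes a tree, predictions $h_t(1),\dots,h_t(N)$, and the weights $w_t$. The learner sees the tree and the predictions. It outputs a *ranking* $\pi_t$, which is a sequence of $2K$ classes, and then sees $w_t$. Repetitions are allowed, since removing them can only help. We write $\pi[m]$ for the first $m$ entries of $\pi$. The benchmark and the regret are

$$\mathrm{OPT}_k=\max_{|I|=k}\sum_{t=1}^T G_t(h_t(I)),\qquad \mathrm{Reg}(k,m)=\mathrm{OPT}_k-\sum_{t=1}^TG_t(\pi_t[m]).$$

Our learner ranks only predicted classes. It therefore needs only the subtree that they span, which has fewer than $2N$ nodes once nonbranching paths are contracted. Running times count arithmetic operations on this subtree.

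A *fractional list* is a nonnegative vector $z$ on the classes. We write $z(v)$ for its mass below $v$, and $\mathbf 1_S$ for the vector that counts the entries of a list $S$. The fractional gain is

$$\bar G_t(z)=\sum_v w_t(v)\min\{1,z(v)\}.$$

For $0\le\theta\le1$ we have $\bar G_t(\theta z)\ge\theta\bar G_t(z)\ge \bar G_t(z)-(1-\theta)$.

## No-Regret Ranker

### Single Cutoff Case

Fix $k$ and $\eta\in(0,1]$. Starting from scores $\Gamma_0(i)=0$, give classifier $i$ the mass

$$\mu_t(i)=(1+\eta)k\,\frac{e^{\eta\Gamma_{t-1}(i)}}{\sum_{i'}e^{\eta\Gamma_{t-1}(i')}},\qquad\text{and let}\quad z_t=\sum_i\mu_t(i)\mathbf 1_{h_t(i)}. \tag{1}$$

After the round, credit each classifier for the nodes that it reached and $z_t$ did not fully cover:

$$g_t(i)=\sum_{v\ni h_t(i),\ z_t(v)<1}w_t(v),\qquad \Gamma_t=\Gamma_{t-1}+g_t. \tag{2}$$

**Theorem 1.** *On every sequence, $\sum_t\bar G_t(z_t)\ge \mathrm{OPT}_k-k\ln(N/k)/\eta$.*

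*Proof.* Let $W_t=\sum_ie^{\eta\Gamma_t(i)}$. Since $g_t(i)\in[0,1]$ and $e^\eta-1\le\eta(1+\eta)$,

$$\ln\frac{W_t}{W_{t-1}}\le(e^\eta-1)\frac{\langle\mu_t,g_t\rangle}{(1+\eta)k}\le\frac\eta k\langle\mu_t,g_t\rangle.$$

For $|I|=k$, convexity gives $W_T\ge k\exp\big(\frac\eta k\sum_{i\in I}\Gamma_T(i)\big)$. As $W_0=N$,

$$\sum_t\sum_{i\in I}g_t(i)\le\sum_t\langle\mu_t,g_t\rangle+\frac{k\ln(N/k)}\eta .$$

Let $A_t$ be the total weight of the nodes with $z_t(v)\ge1$. Then $\bar G_t(z_t)=A_t+\langle\mu_t,g_t\rangle$, while $G_t(h_t(I))\le A_t+\sum_{i\in I}g_t(i)$. Adding $\sum_tA_t$ to both sides of the last display proves the claim. ∎

A single fractional list of integer mass $m$ can be rounded without loss by *systematic sampling* (Madow 1949). Lay the classes along $[0,m)$ in depth-first order, as intervals whose lengths are their masses. Select the classes at the points $U,U+1,\dots,U+m-1$, where $U$ is uniform on $[0,1)$. Every node occupies an interval, so it is hit with probability $\min\{1,z(v)\}$. With $\eta=1/k$, this already gives $k+1$ guesses whose expected regret is at most $k^2\ln(N/k)$.

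### Multiple Cutoff Case

Lists for different cutoffs can conflict. Suppose that cutoff 1 asks for class $A$, and cutoff 2 asks for classes $B$ and $C$. No ranking satisfies both. However, a uniformly random ordering puts each class first with probability $1/3$, and among the first two with probability $2/3$. These probabilities add up to one, which is the total request for that class. The next theorem shows that such a compromise always exists.

**Theorem 2.** *Consider a finite family of requests $a$, each with a cutoff $m_a\in\{1,\dots,M\}$, a weight $\lambda_a\ge0$, and a fractional list $z^a$ of mass at most $m_a$. One can sample in polynomial time a sequence $\pi$ of $M$ classes such that, for every node $v$,*

$$\sum_a\lambda_a\Pr(\pi[m_a]\cap v\ne\emptyset)\ \ge\ \sum_a\lambda_a\min\{1,z^a(v)\}. \tag{3}$$

*Proof.* By adding mass and inserting or contracting nodes, assume that $z^a$ has mass exactly $m_a$ and that every internal node has two children. Define the *demand vector* $d(v)\in\mathbb R^M$ by

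$$d_s(v)=\sum_a\lambda_a\big(\min\{s,z^a(v)\}-\min\{s-1,z^a(v)\}\big).$$

It is nonnegative and nonincreasing in $s$. Its first $s$ entries sum to $\sum_a\lambda_a\min\{s,z^a(v)\}$. At the root, $d_s$ equals $\Lambda(s):=\sum_{a:\,m_a\ge s}\lambda_a$.

Let $u$ have children $v$ and $v'$. We claim that $(d(u),0^M)$ majorizes $(d(v),d(v'))$. The two vectors have the same total. Moreover, any $s$ entries of $d(v)$ and $s'$ entries of $d(v')$ sum to at most

$$\sum_a\lambda_a\big(\min\{s,z^a(v)\}+\min\{s',z^a(v')\}\big)\le\sum_a\lambda_a\min\{s+s',z^a(u)\}.$$

The right side is the sum of the $s+s'$ largest entries of $(d(u),0^M)$, which proves the claim.

We now use a lemma of Hardy, Littlewood and Pólya (Marshall, Olkin, and Arnold 2011, Lemma 2.B.1). If one vector in $\mathbb R^{2M}$ majorizes another, then, up to reordering, the second is obtained from the first by at most $2M-1$ explicit steps. Each step replaces the current vector by a convex combination of itself and its image under one transposition. Performing these transpositions independently, with the corresponding probabilities, gives a random permutation whose mean maps $(d(u),0^M)$ to $(d(v),d(v'))$.

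Give every node $M$ slots. At the root, slot $s$ holds a token numbered $s$, of value $\Lambda(s)$. Empty slots have value zero. At each internal node, from the top down, append $M$ empty slots and apply that node's random permutation, using fresh randomness. Pass the first $M$ slots to one child and the last $M$ to the other. By induction and linearity, the expected value in slot $s$ of node $v$ is $d_s(v)$. Every token ends at a leaf, and we place the leaf of token $s$ at position $s$ of $\pi$.

If the first slot of $v$ holds token $s$, then $\pi[m_a]$ hits $v$ whenever $m_a\ge s$. Hence $\sum_a\lambda_a\mathbb 1\{\pi[m_a]\cap v\ne\emptyset\}$ is always at least the value in that slot. The expectation of this value is $d_1(v)$, the right side of (3). ∎

We call this procedure ROUND. It does not use the node weights, so it can run before the correct class is known.

The learner keeps one request $a=(k,m)$ for each $k\le K$ and $k\le m\le2k$, and writes $m_a=m$. Set $B_k=k(2+\ln(N/k))$ and

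$$\eta_a=\min\Big\{1,\ \max\Big\{\frac{m-k}{m+k},\sqrt{\frac{B_k}T}\Big\}\Big\},\qquad \theta_a=\min\Big\{1,\frac{(1-\eta_a)m}{(1+\eta_a)k}\Big\}.$$

Requests that have been served badly receive larger weights. By itself, this would leave fluctuations of order $\sqrt T$. To remove them, each request spends a fraction $\eta_a$ of its mass on the ranking's own first $m_a$ guesses. This definition is circular, and we resolve it by feeding the ranking back into ROUND.

**Algorithm All-K**

> **Initialize:** $\Phi_a\leftarrow e^{-2k}$ and $\Gamma^a\leftarrow0$ for each $a=(k,m)$.
>
> **for** $t=1$ **to** $T$ **do**
>
> 1. For each $a$, compute $z^a_t$ by (1) with parameters $(k,\eta_a)$, and set $\lambda_a\leftarrow(e^{\eta_a}-1)\Phi_a$.
> 2. Let $\sigma_0$ be any ranking of predicted classes. Draw $J$ uniformly from $\{0,\dots,2T-1\}$.
> 3. For $r=1,\dots,J$, draw $\sigma_r$ by ROUND, with $M=2K$, cutoffs $m_a$, weights $\lambda_a$, and lists $\theta_az_t^a+\eta_a\mathbf 1_{\sigma_{r-1}[m_a]}$.
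> 4. Output $\pi_t=\sigma_J$ and observe $w_t$.
> 5. For each $a$, update $\Gamma^a$ by (2), and multiply $\Phi_a$ by $\exp\big(\eta_a[\bar G_t(\theta_az^a_t)-G_t(\pi_t[m_a])]\big)$.
>
> **end for**

Each list in step 3 has mass $\theta_a(1+\eta_a)k+\eta_am\le m$, as Theorem 2 requires. A round takes $T\cdot\mathrm{poly}(N)$ operations.

**Theorem 3.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm All-K satisfies*

$$\mathrm{Reg}(k,k+j)\le\big(3B_k+\ln(1/\delta)\big)\min\Big\{\sqrt{\frac T{B_k}},\ \frac{3k}j\Big\}$$

*simultaneously for all $k\le K$ and $0\le j\le k$, where $3k/0=\infty$. Each expected regret satisfies the same bound without the term $\ln(1/\delta)$.*

*Proof.* We first bound the growth of the potential $\Phi=\sum_a\Phi_a$. Fix a round, and condition on the past and on the adversary's choices for this round. Write

$$b_{av}=\min\{1,\theta_az^a_t(v)\},\qquad q_{av}(\sigma)=\mathbb 1\{\sigma[m_a]\cap v\ne\emptyset\}.$$

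For $b\in[0,1]$, $q\in\{0,1\}$ and $\eta\in(0,1]$,

$$e^{\eta(b-q)}-1\le(e^\eta-1)\big(b+\eta(1-b)q-q\big). \tag{4}$$

For $q=0$ this is convexity. For $q=1$, convexity bounds the left side by $-(1-b)(e^\eta-1)e^{-\eta}$, and $e^{-\eta}\ge1-\eta$.

Apply Jensen's inequality with the weights $w_t(v)$, placing any leftover weight at zero, and then apply (4). The increase of the potential in this round is at most

$$\sum_vw_t(v)\sum_a\lambda_a\big[b_{av}+\eta_a(1-b_{av})q_{av}(\pi_t)-q_{av}(\pi_t)\big]. \tag{5}$$

For the analysis, continue the sequence $\sigma_r$ to $r=2T$, independently of $J$. The list of request $a$ that is used to draw $\sigma_{r+1}$ has mass at least $b_{av}+\eta_aq_{av}(\sigma_r)$ below $v$. The number $b_{av}+\eta_a(1-b_{av})q_{av}(\sigma_r)$ is at most this mass and at most one. Theorem 2 therefore gives

$$\mathbb E\sum_a\lambda_a\big[b_{av}+\eta_a(1-b_{av})q_{av}(\sigma_r)\big]\le\mathbb E\sum_a\lambda_aq_{av}(\sigma_{r+1}).$$

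Averaging over $J$, the expectation of the inner sum in (5) is at most

$$\frac1{2T}\sum_{r=0}^{2T-1}\mathbb E\sum_a\lambda_a\big[q_{av}(\sigma_{r+1})-q_{av}(\sigma_r)\big]\le\frac1{2T}\sum_a\lambda_a\le\frac\Phi T .$$

Here the sum over $r$ telescopes, and $e^{\eta_a}-1\le2$. Thus each round multiplies the expected potential by at most $1+1/T$. Initially $\Phi\le\sum_{k\ge1}(k+1)e^{-2k}<1/e$. The final potential $\Phi^{\rm end}$ therefore has expectation at most one.

Now fix $a=(k,k+j)$. If $B_k>T$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise,

$$\frac1{\eta_a}=\min\Big\{\sqrt{\frac T{B_k}},\frac{2k+j}j\Big\}\le\min\Big\{\sqrt{\frac T{B_k}},\frac{3k}j\Big\}.$$

If $\eta_a=j/(2k+j)$, then $\theta_a=1$. If not, then $\eta_a^2T=B_k$ and $1-\theta_a\le2\eta_a$. In both cases $(1-\theta_a)T\le2B_k/\eta_a$. Theorem 1 now gives

$$\mathrm{OPT}_k-\sum_t\bar G_t(\theta_az^a_t)\le\frac{k\ln(N/k)+2B_k}{\eta_a}.$$

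Since the final value of $\Phi_a$ is at most $\Phi^{\rm end}$,

$$\sum_t\big[\bar G_t(\theta_az_t^a)-G_t(\pi_t[k+j])\big]\le\frac{2k+\ln\Phi^{\rm end}}{\eta_a}.$$

Adding the two displays yields $\mathrm{Reg}(k,k+j)\le(3B_k+\ln\Phi^{\rm end})/\eta_a$. By Markov's inequality, $\Phi^{\rm end}\le1/\delta$ with probability at least $1-\delta$, and this one event serves all requests. By Jensen's inequality, $\mathbb E\ln\Phi^{\rm end}\le0$. ∎

The theorem also applies to batch learning. Suppose that the base classifiers are fixed and the $T$ examples are i.i.d. Output the randomized rule of a uniformly chosen round. Its expected risk is the learner's average expected loss. Hence, for every $k\le K$, its first $k$ guesses exceed the risk of the best $k$-ensemble by at most $3\sqrt{B_k/T}$ in expectation. Its first $k+1$ guesses exceed that risk by at most $9kB_k/T$. No noise or margin condition is needed.

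## Lower Bound

The trade-off in Theorem 3 cannot be improved, even by a learner that has unlimited time and serves only one pair $(k,j)$.

**Theorem 4.** *Let $N\ge4k$, $L=\lfloor\log_4(N/k)\rfloor$, $T\ge2kL$, and $0\le j\le k$. For the top-k 0/1 loss on $4k$ classes, every learner has a sequence on which*

$$\mathbb E\,\mathrm{Reg}(k,k+j)\ge\frac1{50}\min\Big\{\sqrt{kLT},\ \frac{k^2L}j\Big\}.$$

Since $B_k=\Theta(kL)$ in this range, the two theorems agree up to a constant factor.

*Proof.* The classes are pairs $(g,c)\in[k]\times[4]$, where $g$ is called the group. There is one classifier for each $(g,u)\in[k]\times[4]^L$, and any remaining classifiers are duplicates. We use $L$ phases of $sk$ rounds each, with $s$ chosen below. In phase $i$, classifier $(g,u)$ predicts $(g,u_i)$. The correct classes are independent and uniform. In any leftover rounds all classifiers are correct, so these rounds do not decrease the regret.

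The learner's expected gain in a phase is at most $s(k+j)/4$. An ensemble can take one classifier from each group that predicts the most frequent class of its group in every phase.

Suppose first that $j\le k/4$. Take $s=\lfloor\min\{T/(kL),\,k^2/(8j^2)\}\rfloor\ge2$. Let $Z$ be the difference between the counts of two classes of one group in one phase. It is a sum of $sk$ independent symmetric variables in $\{-1,0,1\}$, and its variance is $\tau^2=s/2\ge1$. Hence $\mathbb EZ^4\le\tau^2+3\tau^4\le4\tau^4$. By Hölder's inequality,

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\tau/2.$$

The larger of the two counts thus has mean at least $s/4+\tau/4$. Since $\tau\le k/(4j)$, the expected regret per phase is at least

$$\frac{k\tau}4-\frac{\tau^2j}2\ge\frac{k\tau}8.$$

Rounding down at most halves $s$. The total is therefore at least $\frac1{16}\min\{\sqrt{kLT},\,k^2L/(\sqrt8\,j)\}$.

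If $j>k/4$, take $s=1$. In each phase the ensemble gains at least the number of groups that occur, whose mean is at least $(1-1/e)k$. The learner's expected gain is at most $k/2$. The expected regret is at least $0.13kL\ge0.03k^2L/j$.

In both cases, some sequence is at least as bad as the average. ∎

## General Taxonomies

A DAG admits several natural losses, such as the shortest-path distance to the nearest guess or the weight of the ancestors missed. We treat all of them together. Let $\ell(S,y)\in[0,1]$ be any loss that depends on the set of guesses in $S$ and on the correct class $y$, over $n$ classes.

For a fractional list $z$ of mass $k$, define

$$\bar\ell(z,y)=\min\{\mathbb E\,\ell(S,y):\ S\text{ is a random list of length }k,\ \mathbb E\mathbf 1_S=z\}.$$

For a distribution $p$ on the classes, let $\mathrm{LP}_k(p)=\min_z\mathbb E_{Y\sim p}\,\bar\ell(z,Y)$. The *ranking gap* $\gamma$ is the smallest $\alpha\ge1$ such that, for every $p$, some random ranking $\pi$ independent of $Y\sim p$ satisfies

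$$\mathbb E\,\ell(\pi[k],Y)\le\alpha\,\mathrm{LP}_k(p)\qquad\text{for all }k\le K. \tag{6}$$

If there is no such $\alpha$, then $\gamma=\infty$. This definition involves neither inputs nor classifiers. We show that it nevertheless decides what can be learned.

Following Dey et al. (2012), we consider reductions to cost-sensitive classification. A *reduction* receives i.i.d. examples and accesses a list $H$ of $N$ classifiers only through an oracle. Given inputs with cost vectors, the oracle returns the first classifier in $H$ of minimum total cost, which can then be evaluated anywhere. The sample size may depend on $\ell$, $K$, $N$ and the accuracy, but not on the input space. The output is a randomized map from inputs to rankings.

Let $R_k^*$ be the risk of the best $k$-ensemble. A reduction is *$(\alpha,\varepsilon)$-competitive* if, for every $H$, every distribution and every $k\le K$, the expected risk of its first $k$ guesses is at most $\alpha R_k^*+\varepsilon$.

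**Theorem 5.** *Fix $\ell$ and $K$.*

*(a) If $\gamma<\infty$, then for every $\varepsilon\in(0,1)$ some $(\gamma,\varepsilon)$-competitive reduction uses $O(n\gamma^2K^3/\varepsilon^2)$ oracle calls and $\mathrm{poly}(n,\gamma,K,1/\varepsilon,\log N)$ examples.*

*(b) If $1\le\alpha<\gamma$, then for some $\varepsilon>0$ every $(\alpha,\varepsilon)$-competitive reduction needs $\Omega(N)$ oracle calls. The constants depend only on $\ell$, $K$ and $\alpha$.*

*Proof of (a).* For fractional lists of equal mass,

$$\bar\ell(z,y)\le\bar\ell(z',y)+\tfrac12\|z-z'\|_1. \tag{7}$$

To see this, take a random list with mean $z'$. Replace each entry $c$, with probability $(z'(c)-z(c))_+/z'(c)$, by a draw proportional to $(z-z')_+$. The new list has mean $z$, and the expected number of replacements is $\frac12\|z-z'\|_1$.

The first stage builds a fractional ensemble for each $k$. Give each example $(x_i,y_i)$ a price vector $u_{i,1}=0\in[0,1]^n$. In step $r=1,\dots,R$, call the oracle with costs $u_{i,r}$ to obtain $h_r$. Choose a list $S_{i,r}$ of length $k$ that minimizes $\ell(S,y_i)-\langle u_{i,r},\mathbf 1_S\rangle$. Then update the prices by projected gradient ascent on $[0,1]^n$ in the direction

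$$\Delta_{i,r}=k\mathbf 1_{h_r(x_i)}-\mathbf 1_{S_{i,r}}.$$

By the minimality of $S_{i,r}$ and of $h_r$, the sample average of

$$\ell(S_{i,r},y_i)+\langle u_{i,r},\Delta_{i,r}\rangle$$

is at most the empirical risk of every $k$-ensemble.

Put $z^k(x)=\frac kR\sum_r\mathbf 1_{h_r(x)}$ and $z'_i=\frac1R\sum_r\mathbf 1_{S_{i,r}}$. The cube has diameter $\sqrt n$, and $\|\Delta_{i,r}\|_2\le k\sqrt2$. With a suitable step size, the regret bound for online gradient ascent (Zinkevich 2003) gives

$$\frac1R\sum_r\langle u_{i,r},\Delta_{i,r}\rangle\ge\tfrac12\|z^k(x_i)-z'_i\|_1-k\sqrt{2n/R}.$$

Also $\bar\ell(z_i',y_i)\le\frac1R\sum_r\ell(S_{i,r},y_i)$. By (7), the sample average of $\bar\ell(z^k(x_i),y_i)$ exceeds the empirical risk of any $k$-ensemble by at most $k\sqrt{2n/R}$.

Take $R=\lceil32n\gamma^2K^2/\varepsilon^2\rceil$. There are at most $N^R$ possible functions $z^k$. Hoeffding's inequality and a union bound show that a polynomial sample ensures

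$$\mathbb E\,\bar\ell(z^k(X),Y)\le R^*_k+\varepsilon/(2\gamma).$$

The second stage merges the cutoffs. Fix an input $x$ and a probability vector $\lambda$ on $[K]$. By (6) and the minimax theorem, some random ranking satisfies

$$\sum_k\lambda_k\big[\mathbb E\,\ell(\pi[k],y)-\gamma\bar\ell(z^k(x),y)\big]\le0\qquad\text{for every }y. \tag{8}$$

Use this rule on $T$ fresh examples. Choose $\lambda_t$ by exponential weights, with payoffs

$$f_t(k)=\ell(\pi_t[k],y_t)-\gamma\bar\ell(z^k(x_t),y_t)\in[-\gamma,1].$$

By (8), $\mathbb E\langle\lambda_t,f_t\rangle\le0$. The standard regret bound (Cesa-Bianchi and Lugosi 2006) then gives $\mathbb E\sum_tf_t(k)\le O(\gamma\sqrt{T\ln K})$ for every $k$. For $T=O(\gamma^2\ln(2K)/\varepsilon^2)$, the rule of a uniformly chosen round is $(\gamma,\varepsilon)$-competitive.

*Proof of (b).* Choose $p$ for which no random ranking satisfies (6). By compactness there is $\varepsilon>0$ such that every random ranking has a cutoff $k$ with

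$$\mathbb E\,\ell(\pi[k],Y)\ge\alpha\,\mathrm{LP}_k(p)+4\varepsilon. \tag{9}$$

Let $z^k$ attain $\mathrm{LP}_k(p)$. We construct a random instance. The input is uniform on a finite set so large that the sample covers at most an $\varepsilon$ fraction of it. Each input $x$ receives an independent label $y(x)\sim p$.

Given the labels, draw independently for each $x$ and $k$ a list that attains $\bar\ell(z^k,y(x))$, and shuffle it uniformly. Its entries define the values at $x$ of $k$ *planted* classifiers of type $k$. Thus $\mathbb ER^*_k\le\mathrm{LP}_k(p)$. Yet any one planted classifier of type $k$ has i.i.d. values with law $z^k/k$, independent of all the labels.

Complete $H$ with at least $N'=\lfloor N/K\rfloor-K$ *decoys* of each type $k$. Their values are i.i.d. with law $z^k/k$, independent of everything else. Order $H$ by i.i.d. uniform priorities.

Suppose that the reduction makes at most $Q\le\varepsilon N'/K^2$ calls. Fix a planted classifier $h$. Consider the run, limited to $Q$ calls, in which the oracle uses only $h$ and the decoys. In this run $h$ is exchangeable with the decoys of its type. It is therefore returned with probability at most $Q/N'$. If it is not returned, this run coincides with the run on the decoys alone, and $h$ beats none of that run's answers. There are at most $K^2$ planted classifiers. Hence the actual run coincides with the decoy-only run with probability at least $1-\varepsilon$.

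In the decoy-only run, the ranking at an input outside the sample is independent of that input's label, so (9) applies to it. Inputs in the sample change the risk by at most $\varepsilon$, and so does the difference between the two runs. For some $k$, the actual expected risk is therefore at least

$$\alpha\,\mathrm{LP}_k(p)+2\varepsilon>\alpha\,\mathbb ER_k^*+\varepsilon.$$

Some instance thus violates competitiveness. ∎

We finally evaluate the gap for distances in a taxonomy. Recall that a metric is an *ultrametric* if $\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}$ for all $a,b,c$. For $c_D>0$, the single-guess losses of Oh (2017) are, up to scale, exactly the finite ultrametrics.

**Theorem 6.** *Let $\ell(S,y)=\min_{c\in S}\rho(c,y)$ for a metric $\rho$ with values in $[0,1]$, and let $K\ge2$. Then $\gamma\le6e$, and $\gamma=1$ if and only if $\rho$ is an ultrametric.*

*Proof.* Let $V_r(y)$ be the ball of radius $r$ around $y$. Then

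$$\bar\ell(z,y)=\int_0^1\big(1-z(V_r(y))\big)_+\,dr.$$

The union bound gives one inequality. Systematic sampling, with the classes ordered by their distance from $y$, attains it. Thus $\mathrm{LP}_k(p)$ is the value of the usual linear relaxation of the $k$-median problem.

The optimal metric $k$-median cost is at most three times this value (Archer, Rajagopalan, and Shmoys 2003). There is also a random nested sequence of sets whose $k$-th member has at most $k$ points and expected cost at most $2e$ times the optimum, for every $k$ (Chrobak et al. 2008). Together these give $\gamma\le6e$.

If $\rho$ is an ultrametric, its balls are the nodes of a tree. Apply Theorem 2 with unit weights to the lists that attain $\mathrm{LP}_k(p)$. Integrating over $r$ and averaging over $Y$ gives $\sum_k\mathbb E\,\ell(\pi[k],Y)\le\sum_k\mathrm{LP}_k(p)$. Each term on the left is at least the corresponding term on the right. All terms are therefore equal, and $\gamma=1$.

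Otherwise, choose $a,b,c$ with $\rho(a,b)\le\rho(b,c)<\rho(a,c)$. Give them probabilities proportional to $1+\xi$, $1$ and $1+\xi$. For small $\xi>0$, the single guess $b$ is strictly better than both $a$ and $c$.

In these units, the pair $\{a,c\}$ costs $\rho(a,b)$. Under any pair, two of the three points share a nearest guess. By the triangle inequality, those two cost at least $\rho(a,b)$. Equality for the whole pair requires that they be $b$ and one of $a,c$, that their shared guess be the heavier point, and that the third point cost nothing. So $\{a,c\}$ is the only optimal pair. No ranking, random or not, is optimal at both cutoffs, and $\gamma>1$. ∎

The last argument does not depend on the oracle model. Take constant base classifiers and labels that are independent of the input. For a metric that is not an ultrametric, no learner can then have sublinear regret at both cutoffs 1 and 2.

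For an ultrametric, the reduction in Theorem 5(a) runs in polynomial time. The list $S_{i,r}$ consists of a class $c$ that minimizes $\rho(c,y_i)-u_{i,r}(c)$, followed by $k-1$ copies of a class of highest price. ROUND supplies the ranking in (8). Top-k hierarchical classification on a tree thus reduces to ordinary cost-sensitive classification with ratio one, for all $k\le K$ at once.

## Conclusion

We have shown that the optimality of a single ranking on a tree survives when the class probabilities are unknown and the data are adversarial. One efficient learner matches the best ensemble of every size, although these ensembles are NP-hard to find and need not be nested. Its regret is optimal up to a constant in the range of Theorem 4, and one extra guess makes it independent of the horizon. Beyond trees, the ranking gap is the exact limit of reductions that make $o(N)$ oracle calls.

Several questions remain. Theorem 5(b) concerns oracle reductions, so a polynomial-time learner that inspects all $N$ classifiers might beat the gap on some DAGs. Theorem 5(a) bounds calls and examples, but not the running time for a general loss. Algorithm All-K uses full feedback and up to $2T$ roundings per example, and it would be useful to relax both requirements. We have not evaluated it experimentally.
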